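# QUADRATIC EQUATIONS WITH BOX CONSTRAINTS AND UNIFORMLY NONSINGULAR JACOBIANS ARE INTRACTABLE UNLESS NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of Newton-type methods for box constrained equations guarantees stationary points of a merit function, but not solutions. We show that no polynomial time algorithm closes this gap unless NP = RP. This holds even for sparse square quadratic systems on a cube that are promised to have a solution, and a Jacobian whose singular values lie between 1 and an absolute constant $\kappa_0$ on the whole cube. Such a system has exactly one solution in the cube and satisfies a global error bound there. The result covers all algorithms with access to the coefficients, whether or not their iterates are feasible. The constant $\kappa_0$ is large and is not computed. If it is replaced by a number below 3, the affine-scaling method of Kanzow and Klug finds the solution from every interior starting point.

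**Key Words.** Nonlinear equations, box constraints, quadratic systems, condition number, global convergence, computational complexity, locally testable codes.

## 1 Introduction

This paper is about the cost of solving

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega$ is a bounded box with nonempty interior.

The methods in [5, 15, 23] combine Newton steps with a descent method for

$$\text{minimize } f(x):=\tfrac12\|F(x)\|^2\quad\text{s.t. } x\in\Omega. \tag{2}$$

Kanzow and Klug [15], for example, drive a scaled gradient of $f$ to zero. They obtain fast convergence once the iterates accumulate at a solution with nonsingular generalized Jacobians. What is missing is a guarantee that such an accumulation point occurs.

Without bounds, nonsingularity provides this guarantee. If $F'$ is $L$-Lipschitz and $\|F'(x)^{-1}\|\le1$ on the level set of the starting point $x^0$, a regularized Gauss-Newton method reaches its region of quadratic convergence in $O(L\|F(x^0)\|)$ steps [18, 26]. With bounds, $f$ may have other stationary points on the boundary although $F'$ is nonsingular on all of $\Omega$. We ask whether this is a defect of the merit function or of the problem itself.

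We study the most favourable nonlinear case, in which $F$ is quadratic. Among the systems in [15], the slack reformulations of linear complementarity problems and of the Kojima-Shindo problem are quadratic, and so is the H-equation after clearing denominators. Quadratic mappings satisfy

$$F(x)-F(y)=F'\big(\tfrac{x+y}2\big)(x-y). \tag{3}$$

Hence nonsingularity on $\Omega$ implies injectivity on $\Omega$, an argument known from Wang's theorem [25]. The box then serves one of its purposes in [15]: it singles out one solution. Moreover, the Jacobians over $\Omega$ form a convex set of nonsingular matrices, which is a global version of the hypothesis in [15, Theorem 4.1].

Our main result is that this problem has no polynomial time algorithm unless NP = RP. This remains true if the system is sparse, a solution is promised to lie well inside the box, and the singular values of $F'$ are promised to lie in a fixed interval $[1,\kappa_0]$ on the box. It is already hard to reduce the residual by a certain constant factor.

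We know of no earlier hardness result for this class. The usual reductions to quadratic systems use equations like $x_i^2=1$, and any two solutions force a singular Jacobian at their midpoint. The closest result that we know is by Su, Zhang, and Zhao [22]. They prove an exponential deterministic query bound for uniformly nondegenerate gradient systems on a ball. Query bounds cannot show that quadratic systems are hard, since $n+1$ evaluations of $F$ and $F'$ reveal all coefficients. Ko [16] relates the inversion of general computable injective mappings to one-way functions. On the positive side, quadratic systems are tractable on domains where they can be made monotone [10].

The proof draws on probabilistically checkable proofs [2, 3]. In their strong versions [13, 20], the number of violated constraints bounds the distance to a solution. This corresponds to an error bound. A nonsingular Jacobian requires more, since any two points must be told apart, even if neither is near a solution. The new steps are a Boolean system with this property and a conversion of that system into a quadratic mapping which is well conditioned at every real point of a cube.

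Section 2 states the main result, and Sections 3 to 5 prove it. Section 6 treats two tractable cases, and Section 7 lists what remains open.

Regarding notation, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_\Omega$ is the projection onto $\Omega$. For $z\in\mathbb F_2^I$, the number of nonzero entries is $|z|$. For a probability vector $\mu$ on $I$, we put $|z|_\mu:=\sum_{i:z_i\ne0}\mu_i$. Random choices are uniform and independent unless stated otherwise. A constant is *absolute* if it depends on no input.

## 2 Description of the Main Result

We use the following assumptions, where $\kappa\ge1$.

**(A)** Every component of $F$ is a polynomial of degree at most two.

**(B)** $\|d\|\le\|F'(x)d\|\le\kappa\|d\|$ for all $x\in\Omega$ and $d\in\mathbb R^n$.

**(C)** Problem (1) has a solution $x^*$.

By (3), the solution is then unique, and

$$\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|\qquad\forall x\in\Omega. \tag{4}$$

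**Theorem 2.1** *There are absolute constants $\kappa_0,\Delta_0,\varepsilon_0>0$ and a deterministic polynomial time algorithm that transforms a Boolean formula $\varphi$ into a quadratic mapping $F:\mathbb R^n\to\mathbb R^n$. If $\varphi$ has exactly one satisfying assignment, the following statements hold with $\Omega=[-1,1]^n$:*

*(a) Assumptions (A)–(C) hold with $\kappa=\kappa_0$, and $\|x^*\|_\infty\le\frac12$.*

*(b) The coefficients of $F$ are integers of modulus at most $\Delta_0$. Each equation contains at most $\Delta_0$ variables, and each variable occurs in at most $\Delta_0$ equations.*

*(c) The satisfying assignment can be computed in polynomial time from any rational $x\in\Omega$ with*

$$\|F(x)\|\le\varepsilon_0\|F(0)\|. \tag{5}$$

**Corollary 2.2** *Suppose that a randomized polynomial time algorithm finds a rational $x\in\Omega$ satisfying (5), with probability at least $\frac12$, for every $F$ with properties (a) and (b). Then NP = RP.*

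**Proof.** Valiant and Vazirani [24] give a randomized polynomial time transformation of formulas with two properties. Unsatisfiable formulas stay unsatisfiable. Satisfiable formulas become uniquely satisfiable with at least inverse polynomial probability.

Apply this transformation, the reduction of Theorem 2.1, the assumed algorithm, and the procedure from (c), all with a polynomial time limit. Accept if the result is a satisfying assignment. Polynomially many repetitions decide satisfiability with one-sided error. $\square$

**Remark 2.3** (a) The algorithm may use the coefficients in any way. Infeasible methods, homotopies, and convex relaxations are therefore covered.

(b) Assumptions (B) and (C) are promises. The algorithm may rely on them and need not check them.

(c) Uniquely satisfiable formulas are the natural starting point, because (A) and (B) exclude a second solution.

## 3 Local Tests for Linear Codes

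In this section we extend an arbitrary linear code so that the distance from it is measured by parity checks on three bits. The result is a variant of those in [12, 13, 20]. Its ingredients are not new: sum-checks [17], restriction to curves [2], and composition [3, 6]. We give a proof because we need a linear encoding, a linear error bound, and control of the weights at the same time.

A *code* is a pair $(V,\mu)$, where $V\subseteq\mathbb F_2^I$ is a subspace and $\mu$ is a positive rational probability vector on $I$. Its *length* is $|I|$. It has *distance at least $\delta$* if $|w|_\mu\ge\delta$ for all nonzero $w\in V$.

A *tester* for $(V,\mu)$ consists of a finite set $I'\supseteq I$, a linear mapping $V\ni w\mapsto\hat w\in\mathbb F_2^{I'}$ with $\hat w_I=w$, and a random *view* $S$ from a finite list. A view consists of a *local code* $(U_S,\rho_S)$ on a set $J_S$ and a mapping $J_S\to I'$, which need not be injective. A word $z\in\mathbb F_2^{I'}$ thus induces a word $z_S\in\mathbb F_2^{J_S}$. We require $\hat w_S\in U_S$ for all $w$ and $S$, and we put

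$$\operatorname{err}(z):=\mathbb E_S\min_{u\in U_S}|z_S-u|_{\rho_S}.$$

The tester is *$K$-sound* if for every $z$ there is a $w\in V$ with

$$|z_I-w|_\mu+\mathbb E_S|z_S-\hat w_S|_{\rho_S}\le K\operatorname{err}(z). \tag{6}$$

We use two published results.

*Linearity test* [8, 4]. Let $X$ be a finite $\mathbb F_2$-vector space and $Z:X\to\mathbb F_2$. Then $Z$ differs from some linear function on at most a fraction $\Pr_{x,y}[Z(x)+Z(y)\ne Z(x+y)]$ of $X$.

*Low-degree test* [2, 11]. There is an absolute constant $c_*$ with the following property. Let $\mathbb K$ be a finite field with $|\mathbb K|\ge c_*D^3$, and let $Z:\mathbb K^M\to\mathbb K$. Let $\delta$ be the mean, over $y,v\in\mathbb K^M$, of the relative Hamming distance of $\tau\mapsto Z(y+\tau v)$ from the polynomials of degree at most $D$. Then $Z$ differs from some polynomial of total degree at most $D$ on at most a fraction $c_*\delta$ of $\mathbb K^M$.

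Suppose that every local code of a tester has a tester of its own. Their *composition* has a separate set of new coordinates for each $S$, which holds the extension of $\hat w_S$. Its random view is obtained by choosing $S$ and then a view of the tester for $U_S$.

**Lemma 3.1** *Let a $K$-sound tester have local codes of distance at least $\delta$, and let each of these have a $K'$-sound tester. Then the composition is $K'(1+K)(1+1/\delta)$-sound.*

**Proof.** Fix a word $z$, and let $e_S$ be its error in the tester for $U_S$. Its error in the composition is $e=\mathbb E_Se_S$. Let $u_S\in U_S$ be given by (6) for the inner tester. Since $|z_S-u_S|_{\rho_S}\le K'e_S$, the outer error is at most $K'e$. Hence some $w\in V$ makes the outer left-hand side of (6) at most $KK'e$.

The triangle inequality and the distance of $U_S$ give

$$\Pr_S[u_S\ne\hat w_S]\le(K'+KK')e/\delta.$$

If $u_S=\hat w_S$, their extensions agree, so the mean disagreement with $z$ over the inner views is at most $K'e_S$. Otherwise it is at most 1. The left-hand side of (6) for the composition is therefore at most $KK'e+K'e+(K'+KK')e/\delta$. $\square$

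A *parity check* is a view with three equally weighted positions whose local code consists of the words with sum zero.

**Lemma 3.2** *Every code of length $N$ has a 24-sound tester whose views are $2^{O(N)}$ parity checks.*

**Proof.** Add a coordinate for each $\lambda$ in the dual space $V^*$, and put $\hat w_\lambda:=\lambda(w)$. Let $\epsilon_i\in V^*$ be the $i$-th coordinate functional. With probability $\frac12$ each, check

$$z_\lambda+z_{\lambda'}+z_{\lambda+\lambda'}=0\qquad\text{or}\qquad z_i+z_\lambda+z_{\lambda+\epsilon_i}=0,$$

where $i$ has distribution $\mu$. If these checks fail with probabilities $r_1$ and $r_2$, then $\operatorname{err}(z)=(r_1+r_2)/6$.

The linearity test gives $w\in V$ with $\Pr_\lambda[z_\lambda\ne\lambda(w)]\le r_1$. The second check then gives $|z_I-w|_\mu\le r_2+2r_1$. Each position of either check is uniform on $V^*$ or has distribution $\mu$. Hence the second term in (6) is also at most $r_2+2r_1$. $\square$

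**Lemma 3.3** *Every code of length $N\ge4$ has a $K$-sound tester, with $K$ absolute, whose local codes have length $O(\log^{12}N)$ and distance at least $\frac18$. It can be constructed in polynomial time.*

**Proof.** Let $h:=\lceil\log_2N\rceil$, and let $m$ be minimal with $h^m\ge N$. Then $m\le h$ and $h^m\le hN$. Put $D:=7h^2$ and $M:=2m+2$. Let $\mathbb K$ be a field of characteristic two with $q$ elements, where $c_0h^6\le q<2c_0h^6$ and $c_0$ is a large absolute constant. Note that $q^M=h^{O(m)}=N^{O(1)}$. Fix $H\subseteq\mathbb K$ with $|H|=h$, and identify $I$ with a subset of $H^m$.

*Step 1: Words as polynomials.* Regard the words of $V$ as functions $g:H^m\to\mathbb K$ that vanish outside $I$. They are characterized by the equations $g(b)+g(b)^2=0$, the equations $g(b)=0$ for $b\notin I$, and at most $N$ linear equations defining $V$. These are at most $2h^m$ equations, so we can write them as

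$$\sum_{b\in H^m}\big(A(a,b)g(b)+B(a,b)g(b)^2\big)=0\qquad\forall a\in H^{m+1}. \tag{7}$$

Extend $A$ and $B$ to polynomials of degree less than $h$ in each variable.

Fix distinct $t_0,\dots,t_{m+1}\in\mathbb K$ with Lagrange polynomials $\ell_k$. Let $L_\beta$, $\beta\in H$, be the Lagrange polynomials of $H$. Write $b^{k,\beta}$ for $b$ with its $k$-th entry replaced by $\beta$. For a polynomial $P$ in $y=(a,b,t)\in\mathbb K^M$, put $P_k(a,b):=P(a,b,t_k)$ and $g(b):=P(0,b,t_{m+1})$. Consider the identities

$$\begin{aligned}
g(b)&=\textstyle\sum_{\beta\in H}L_\beta(b_k)\,g(b^{k,\beta}) &&(k=1,\dots,m),\\
P_m(a,b)&=A(a,b)g(b)+B(a,b)g(b)^2,\\
P_{k-1}(a,b)&=\textstyle\sum_{\beta\in H}P_k(a,b^{k,\beta}) &&(k=1,\dots,m),\\
P(a,b,t)&=\textstyle\sum_{k=0}^m\ell_k(t)P_k(a,b)+\ell_{m+1}(t)g(b),\\
P_0(a,b)&=0.
\end{aligned} \tag{8}$$

The first line says that $g$ has degree less than $h$ in each variable, so $g$ is determined by its values on $H^m$. The next three lines determine $P$ from $g$ and make $P_0$ equal to the left-hand side of (7). That expression has degree less than $h$ in each entry of $a$. Hence the last line is equivalent to (7).

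Thus (8) has exactly one solution $P^w$ for each $w\in V$, and no others. Its degree is at most $(4m+1)(h-1)+m+1\le D$, and $w_i=P^w(0,i,t_{m+1})$. The mapping $w\mapsto P^w$ is $\mathbb F_2$-linear because squaring is additive in $\mathbb K$.

If $\deg P\le D$, both sides of each identity have degree at most $3D\le q/2$. By the Schwartz-Zippel lemma, such a $P$ either equals some $P^w$ or violates (8) at no fewer than half of all points $y$. At a fixed $y$, the identities (8) are $\mathbb F_2$-linear conditions on the values of $P$ at a list of points $y^1,\dots,y^r$, where $r=2mh+m+3<D$. We call them the *conditions at $y$*.

*Step 2: The tester.* For $s\in\mathbb K$, let $\langle s\rangle$ be the list of the values at $s$ of all $q$ linear mappings $\mathbb K\to\mathbb F_2$. Different elements give lists that differ in half of their bits. We extend $w$ by the blocks $\langle P^w(y)\rangle$, $y\in\mathbb K^M$. The two following kinds of views have probability $\frac12$ each.

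A *line view* chooses $y,v\in\mathbb K^M$ and reads the blocks at $y+\tau v$, $\tau\in\mathbb K$, with uniform weights. Its local code consists of the words $(\langle\pi(\tau)\rangle)_\tau$ for polynomials $\pi$ of degree at most $D$.

For a *curve view*, fix distinct $\tau_0,\dots,\tau_r\in\mathbb K$, and let $\mathbb K_0$ be the set of the other elements. Then $|\mathbb K_0|\ge2D^2$. Choose $y,v\in\mathbb K^M$, choose $i$ according to $\mu$, and put $y^0:=(0,i,t_{m+1})$. Let $\gamma_0$ be the curve of degree at most $r$ with $\gamma_0(\tau_j)=y^j$ for all $j$, and let

$$\gamma(\tau):=\gamma_0(\tau)+v\prod_{j=0}^r(\tau-\tau_j).$$

This curve has degree at most $D$, and $\gamma(\tau)$ is uniformly distributed for each $\tau\in\mathbb K_0$. The view reads bit $i$ with weight $\frac12$. It also reads the blocks at $\gamma(\tau)$, $\tau\in\mathbb K_0$, which share the remaining weight uniformly. Its local code consists of the words

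$$\big(\pi(\tau_0),(\langle\pi(\tau)\rangle)_{\tau\in\mathbb K_0}\big),$$

where $\deg\pi\le D^2$, $\pi(\tau_0)\in\mathbb F_2$, and $\pi(\tau_1),\dots,\pi(\tau_r)$ satisfy the conditions at $y$.

Restricting $P^w$ to the line or curve shows that $\hat w_S\in U_S$. A nonzero $\pi$ vanishes at no more than half of the parameters, so all local codes have distance at least $\frac18$. Their length is at most $q^2$, and there are $N^{O(1)}$ views.

*Step 3: Soundness.* Let $r_1$ and $r_2$ be the mean errors of a word $z$ on line and curve views, so that $\operatorname{err}(z)=(r_1+r_2)/2$. Let $\langle Z(y)\rangle$ be a list nearest to the block of $z$ at $y$, and let $\epsilon(y)$ be its relative distance from that block. Every other list has distance at least $\max\{\epsilon(y),\frac14\}$.

Hence $\mathbb E\,\epsilon(y)\le r_1$, and the low-degree test applies to $Z$ with $\delta\le4r_1$. We obtain $P$ with $\deg P\le D$ such that the blocks $\langle P(y)\rangle$ differ from those of $z$ in a fraction $\vartheta\le(1+4c_*)r_1$ of all bits.

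For a curve view $S$, let $\pi_S$ define a nearest local codeword. If $\pi_S\ne P\circ\gamma$, their encodings on $\mathbb K_0$ differ in at least a quarter of the bits. The mean relative distances of $z$ from these two encodings are at most $2r_2$ and $\vartheta$. Therefore

$$p:=\Pr[\pi_S\ne P\circ\gamma]\le8r_2+4\vartheta.$$

If $p\ge\frac12$, then $\operatorname{err}(z)$ exceeds a positive absolute constant, and (6) holds because its left-hand side is at most 2.

If $p<\frac12$, then $P$ satisfies the conditions at more than half of all $y$. Hence $P=P^w$ for some $w\in V$. Since $w_i=P(\gamma(\tau_0))$, we get $|z_I-w|_\mu\le p+2r_2$. The second term in (6) is at most $\vartheta+p+2r_2$. Both bounds are $O(\operatorname{err}(z))$. $\square$

**Proposition 3.4** *There is an absolute constant $K\ge1$ with the following property. Given a code $(V,\mu)$ of length $N\ge4$ with all $\mu_i\ge1/(3N)$, one can construct in polynomial time a linear extension $w\mapsto\hat w\in\mathbb F_2^{I'}$, a probability vector $\hat\mu$ on $I'$ with $\hat\mu\ge\mu/2$ on $I$, and a random parity check satisfied by all $\hat w$, such that*

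$$\Pr[\text{the check reads }j]\le6\hat\mu_j,\qquad \min_{w\in V}|z-\hat w|_{\hat\mu}\le K\Pr[z\text{ violates the check}] \tag{9}$$

*for all $j$ and $z$. All weights $\hat\mu_j$ and all probabilities of checks are at least $N^{-O(1)}$.*

**Proof.** Apply Lemma 3.3 to $V$ and then to each local code. The resulting local codes have length $O((\log\log N)^{12})=O(\log N)$, so Lemma 3.2 can be applied to them in polynomial time. Two applications of Lemma 3.1 give a tester by parity checks with an absolute soundness constant.

Every coordinate occurs in some check. Each probability is a product of boundedly many factors of size at least $N^{-O(1)}$. Let $\hat\mu$ be the average of $\mu$ and the distribution of a random position of a random check. The first inequality in (9) is then immediate, and the second follows from (6). $\square$

## 4 A Boolean System That Separates All Pairs

A *constraint* $C$ consists of a nonempty set of bits and a set $A_C$ of admissible assignments to them. We write $z_C$ for the restriction of a word $z$ to these bits. We say that $C$ *separates* $z$ and $z'$ if $z_C\ne z'_C$ and at least one of the two is not admissible.

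We need explicit expanders [1, Chapters 21 and 22]. For each $\lambda>0$ there is a degree $D$ such that, for every $N$, one can construct in polynomial time a $D$-regular multigraph on $N$ vertices whose nontrivial eigenvalues have modulus at most $\lambda D$. Any vertex sets $X,Y$ then have at least $D(|X||Y|/N-\lambda N)$ adjacent pairs, counted with multiplicity. For $\lambda=\frac12$, at least $|X|/4$ edges leave each set $X$ with $|X|\le N/2$.

**Proposition 4.1** *There are absolute constants $c,\Delta>0$ and a polynomial time algorithm that transforms $\varphi$ into a list of constraints on $N$ bits. Each constraint has at most four bits, and each bit occurs in at most $\Delta$ constraints. If $\varphi$ has exactly one satisfying assignment, then:*

*(a) Some word $z^*$ satisfies all constraints, and the assignment can be computed in polynomial time from any $z$ with $|z-z^*|\le cN$.*

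*(b) Any two words $z,z'$ are separated by at least $c|z-z'|$ constraints.*

**Proof.** *Step 1: A weighted system.* Introduce a variable over $\mathbb F_2$ for each input and each gate of $\varphi$, and a variable $a_1$ for the constant one. The satisfying assignments then correspond bijectively to the solutions $a\in\mathbb F_2^k$ of a system

$$a_1=1,\qquad \Lambda(aa^T)=0,$$

where $\Lambda$ is linear.

Let $E\in\mathbb F_2^{\ell\times k}$, with $\ell=k^{O(1)}$, satisfy $|Ea|\ge\ell/4$ for $a\ne0$ and allow polynomial time recovery of $a$ from fewer than $\ell/16$ errors in $Ea$. A Reed-Solomon code of rate at most $\frac12$, with symbols encoded by $\langle\cdot\rangle$, has these properties. For a nonzero matrix $W$, the matrix $EWE^T$ has at least $\ell^2/16$ nonzero entries. Put

$$V:=\{(a_1,\,Ea,\,EWE^T)\mid a\in\mathbb F_2^k,\ W\in\mathbb F_2^{k\times k},\ \Lambda(W)=0\}.$$

Denote the bits of the three parts by $z_0$, $z_\alpha$, and $z_{\alpha\beta}$. Let $\mu$ give each part weight $\frac13$, spread uniformly, and apply Proposition 3.4. All nonzero extended codewords satisfy $|\hat w|_{\hat\mu}\ge1/96$.

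Define a random constraint as follows:

- With probability $\frac12$, it is the parity check from Proposition 3.4.
- With probability $\frac14$, it is $z_0=1$.
- With probability $\frac14$, it is $z_{\alpha\beta}=z_\alpha z_\beta$ for random $\alpha,\beta$.

This constraint reads bit $j$ with probability at most $6\hat\mu_j$. The codeword belonging to the unique solution $a$ and to $W=aa^T$ always satisfies it. Every other codeword has $a_1=0$ or $W\ne aa^T$, and therefore violates it with probability at least $1/64$.

*Step 2: Removing the weights.* We use expanders as in [19]. Let $\nu_C$ be the probability of the constraint $C$. Choose a polynomially bounded integer $T$ such that all $T\nu_C$ and $T\hat\mu_j$ are at least 1. Take $\lceil T\nu_C\rceil$ copies of $C$, and replace bit $j$ by a *cloud* of $\lceil12T\hat\mu_j\rceil$ bits. The total number $N$ of bits lies between $12T$ and $13T$.

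The clouds are large enough for each copied constraint to use bits of its own. In each cloud, add equality constraints along the edges of an expander with $\lambda=\frac12$. We call the equalities and the copied parity checks the *linear* constraints.

Let $\mathcal V$ be the subspace obtained by repeating each bit of the extended codewords throughout its cloud. Let $z^*\in\mathcal V$ correspond to the solution. Nonzero words of $\mathcal V$ have at least $\delta N$ nonzero bits, where $\delta:=1/104$. Every word in $\mathcal V\setminus\{z^*\}$ violates at least $T/64\ge N/832$ copied constraints.

Suppose that $z$ violates $v(z)$ linear constraints. Let $z^\circ$ arise from $z$ by majority vote in each cloud. Expansion gives $|z-z^\circ|\le4v(z)$, so $z^\circ$ violates at most $5v(z)$ copied parity checks. By (9), its distance from $\mathcal V$ is at most $13T\cdot K\cdot10v(z)/T$. Thus

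$$\min_{w\in\mathcal V}|z-w|\le K_1v(z),\qquad K_1:=130K+4. \tag{10}$$

With $c_1:=1/(1664K_1)$, it follows that

$$|z-z^*|>\delta N/4\quad\Longrightarrow\quad z\text{ violates at least }c_1N\text{ constraints}. \tag{11}$$

Indeed, this follows from (10) if $z$ has distance more than $N/1664$ from $\mathcal V$. Otherwise $z$ is within $N/1664$ of a word in $\mathcal V\setminus\{z^*\}$. It then violates at least $N/832-N/1664$ copied constraints.

*Step 3: Padding.* Let $N'=O(N)$ be the larger of the numbers of bits and constraints. Label both the bits and the constraints injectively by vertices of an expander on $N'$ vertices. If $\lambda$ is a small enough absolute constant, any $c_1N$ constraints and any $\delta N/2$ bits form at least $c_2N$ adjacent pairs, with $c_2>0$ absolute.

For each adjacent pair $(C,j)$, add a constraint on the bits of $C$ together with bit $j$. It imposes the condition of $C$ and nothing else. Every bit still occurs in boundedly many constraints, and $z^*$ satisfies all of them.

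To prove (b), first let $|z-z'|\le\delta N/2$. Then zero is a word of $\mathcal V$ nearest to $z-z'$. By (10), the word $z-z'$ violates at least $|z-z'|/K_1$ linear constraints. Each of these is violated by exactly one of $z,z'$, and so it separates them.

Now let $|z-z'|>\delta N/2$. One of the two words, say $z$, satisfies the hypothesis of (11). There are at least $c_2N$ adjacent pairs $(C,j)$ such that $z$ violates $C$ and $z_j\ne z'_j$. Each of the corresponding padded constraints separates $z$ and $z'$. This proves (b) for $c\le\min\{1/K_1,c_2\}$.

Finally, let $|z-z^*|\le cN$. The clouds with a wrong majority contain at most $2cN$ bits, so their $\hat\mu$-weight is at most $3c$. For $c<1/288$, this leaves fewer than $\ell/16$ errors in $Ea$, and (a) follows. $\square$

## 5 Construction of the Quadratic System

From now on, bits are written as $\pm1$. For $A\subseteq\{\pm1\}^k$ with $k\le4$, let $\Phi_A$ be the quadratic mapping of $(x,p)\in\mathbb R^k\times\mathbb R^A$ with components

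$$x_j^2-1\ \ (j\le k),\qquad \sum_{a\in A}p_a-1,\qquad x-\sum_{a\in A}p_aa,\qquad p_a(x-a)\ \ (a\in A).$$

It vanishes if $x=a\in A$ and $p$ is the corresponding unit vector. Variables like $p_a$ are familiar from lifted relaxations [21]. Their purpose here is to confine the singularities of the Jacobian to midpoints of two admissible assignments.

**Lemma 5.1** *For every $\eta\in(0,\frac12]$ there is a $\sigma>0$ such that the following holds for all such $A$, all $(x,p)$ with entries in $[-2,2]$, and all directions $(d,e)$. Put $R:=\|\Phi_A'(x,p)(d,e)\|$.*

*(a) $\sigma\|e\|\le\|d\|+R$.*

*(b) If $R<\sigma\|d\|$, there are distinct $a,b\in A$ and $t>0$ with*

$$\Big\|x-\frac{a+b}2\Big\|_\infty\le\eta,\qquad\Big\|d-t\,\frac{a-b}2\Big\|_\infty\le\eta t. \tag{12}$$

**Proof.** The equation $R=0$ means

$$x_jd_j=0\ \ \forall j,\qquad\sum_ae_a=0,\qquad d=\sum_ae_aa,\qquad e_a(x-a)+p_ad=0\ \ \forall a.$$

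Suppose first that $R=0$ and $d=0$. Then $e_a\ne0$ is possible only for $a=x$, and the second equation gives $e=0$. Hence $\|d\|+R>0$ whenever $(d,e)\ne0$. There are only finitely many sets $A$, so compactness yields (a).

Suppose next that $R=0$ and $d\ne0$. The second and third equations give distinct $a,b\in A$ with $e_a,e_b\ne0$. By the last equation, $x-a$ and $x-b$ are multiples of $d$. After exchanging $a$ and $b$ if necessary, we get $d=t(a-b)/2$ with $t>0$. If $a_j=b_j$, then $d_j=0$ and hence $x_j=a_j$. Otherwise $d_j\ne0$ and hence $x_j=0$. Thus $x=(a+b)/2$.

If (b) failed for every $\sigma$, there would be a sequence of counterexamples with the same $A$, with $\|d\|=1$, and with $R\to0$. It is bounded by (a). Any accumulation point has the form just described, so (12) holds far enough along a subsequence. This is a contradiction. $\square$

Take the constraints from Proposition 4.1. Introduce a real variable $x_j$ for each bit and a vector $p_C\in\mathbb R^{A_C}$ for each constraint. With $y=(x,p)$, define

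$$G(y):=\big(\Phi_{A_C}(x_C,p_C)\big)_C.$$

The next result is the central step. Its proof integrates over level sets, as in the proof of Cheeger's inequality.

**Proposition 5.2** *There are absolute constants $\alpha,\beta>0$ such that, if $\varphi$ has exactly one satisfying assignment, then*

$$\alpha\|v\|\le\|G'(y)v\|\le\beta\|v\|\qquad\text{for all }v\text{ and all }y\text{ with }\|y\|_\infty\le2.$$

**Proof.** Write $v=(d,e)$ and $R_C:=\|\Phi'_{A_C}(x_C,p_C)(d_C,e_C)\|$, so that $\|G'(y)v\|^2=\sum_CR_C^2$. The upper bound holds because the local Jacobians are bounded and $\sum_C\|d_C\|^2\le\Delta\|d\|^2$.

For the lower bound, apply Lemma 5.1 with $\eta:=\min\{\frac12,c/(40\Delta)\}$. Put $\operatorname{sgn}0:=1$, and define two words for each $\theta>0$ by

$$(z_j^\theta,\tilde z_j^\theta):=\begin{cases}(\operatorname{sgn}d_j,\,-\operatorname{sgn}d_j),&\text{if }d_j^2>\theta,\\(\operatorname{sgn}x_j,\ \operatorname{sgn}x_j),&\text{otherwise.}\end{cases}$$

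Let $m_C$ be the Lebesgue measure of the set of those $\theta$ for which $C$ separates $z^\theta$ and $\tilde z^\theta$. The two words differ exactly where $d_j^2>\theta$. Integrating Proposition 4.1 (b) over $\theta$ therefore gives

$$c\|d\|^2\le\sum_Cm_C. \tag{13}$$

We estimate $m_C$ in two cases.

*Case 1:* $R_C\ge\sigma\|d_C\|$. The words agree on $C$ for $\theta\ge\|d_C\|^2$. Hence $m_C\le\|d_C\|^2\le R_C^2/\sigma^2$.

*Case 2:* $R_C<\sigma\|d_C\|$. Take $a,b,t$ from (12). If $a_j\ne b_j$, then $\operatorname{sgn}d_j=a_j$ and $(1-\eta)t\le|d_j|\le(1+\eta)t$. If $a_j=b_j$, then $|d_j|\le\eta t$ and $\operatorname{sgn}x_j=a_j$.

For $\eta^2t^2\le\theta<(1-\eta)^2t^2$, we therefore have $z_C^\theta=a$ and $\tilde z_C^\theta=b$, and both are admissible. For $\theta\ge(1+\eta)^2t^2$, the words agree on $C$. In neither range does $C$ separate them. Since $t\le2\|d_C\|$, we obtain

$$m_C\le(\eta^2+4\eta)t^2\le20\eta\|d_C\|^2.$$

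Inserting both cases into (13) yields

$$c\|d\|^2\le\sigma^{-2}\|G'(y)v\|^2+20\eta\Delta\|d\|^2\le\sigma^{-2}\|G'(y)v\|^2+\tfrac c2\|d\|^2.$$

This bounds $\|d\|$ by a constant multiple of $\|G'(y)v\|$. Finally, Lemma 5.1 (a) gives $\sigma^2\|e\|^2\le2\Delta\|d\|^2+2\|G'(y)v\|^2$, which bounds $\|e\|$ as well. $\square$

The system $G(y)=0$ is overdetermined. We make it square by passing to the augmented system of the least squares problem, cf. [7].

**Proof of Theorem 2.1.** Introduce a variable $s_i$ for each component $G_i$, and put

$$\tilde F(y,s):=\begin{pmatrix}G(y)+s\\G'(y)^Ts\end{pmatrix}.$$

This mapping is square. It is quadratic because $G'$ is affine. It has bounded integer coefficients, each equation contains boundedly many variables, and each variable occurs in boundedly many equations. It vanishes at $(y^*,0)$, where $y^*$ consists of $z^*$ and the corresponding unit vectors.

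With $J:=G'(y)$ and $B:=\sum_is_i\nabla^2G_i$, its Jacobian is

$$\tilde F'(y,s)=\begin{pmatrix}J&I\\B&J^T\end{pmatrix}.$$

First let $B=0$. The equations $Jv+w=g$ and $J^Tw=h$ then have the unique solution

$$v=(J^TJ)^{-1}(J^Tg-h),\qquad w=g-Jv.$$

By Proposition 5.2, the singular values of this matrix lie between two positive absolute constants for $\|y\|_\infty\le2$.

In general, $B$ is symmetric and has boundedly many nonzero entries per row, each of size $O(\|s\|_\infty)$. Thus $\|B\|=O(\|s\|_\infty)$. Consequently there is an absolute integer $k_1$ such that the singular values of $\tilde F'(y,s)$ lie between two positive absolute constants whenever $\|y\|_\infty\le2$ and $\|s\|_\infty\le1/k_1$.

Define

$$F(\xi,\zeta):=k_1k_2\,\tilde F(2\xi,\zeta/k_1),$$

where the absolute integer $k_2$ is so large that all singular values of $F'$ on $[-1,1]^n$ are at least 1. Then (a) and (b) hold with $x^*=(y^*/2,0)$.

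It remains to prove (c). There are at most $\Delta N$ constraints, so $\|x^*\|^2\le(1+\Delta)N/4$. Let $x\in\Omega$ satisfy (5). By (4),

$$\|x-x^*\|\le\varepsilon_0\|F(0)\|\le\varepsilon_0\kappa_0\|x^*\|.$$

Let $z$ consist of the signs of those entries of $x$ that belong to the $N$ bits. Each wrong sign contributes at least $\frac14$ to $\|x-x^*\|^2$. Hence $z$ differs from $z^*$ in at most $\varepsilon_0^2\kappa_0^2(1+\Delta)N$ bits. For a small enough absolute $\varepsilon_0$, this is at most $cN$, and Proposition 4.1 (a) applies. $\square$

## 6 Global Convergence in Two Special Cases

We first show that the picture changes for small $\kappa$. Thresholds of a similar kind are known for nonlinear least squares [9] and for rank-one matrix recovery [27].

**Theorem 6.1** *Suppose that Assumptions (A)–(C) hold with $\kappa<3$. Put $\gamma:=(9-\kappa^2)/8$, and let $x^0\in\operatorname{int}\Omega$. Then:*

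*(a) The solution $x^*$ is the only stationary point of (2).*

*(b) Algorithm 2.1 of [15], with the minimum-scaling and zero tolerance, either stops at $x^*$ or converges to $x^*$ Q-quadratically.*

*(c) The strictly feasible iteration $x^{k+1}:=\frac12\big(x^k+\Pi_\Omega(x^k-\gamma\kappa^{-4}\nabla f(x^k))\big)$ satisfies*

$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac{\gamma^2}{2\kappa^4}\Big)\|x^k-x^*\|^2.$$

*For every $\kappa>3$, statement (a) fails for some system satisfying (A)–(C).*

**Proof.** Let $x\in\Omega$, and put $d:=x-x^*$, $v:=F'(x)d$, and $w:=F'(x^*)d$. Since $F'$ is affine, we have $F(x)=(v+w)/2$ and $(2v+w)/3=F'\big((2x+x^*)/3\big)d$. Therefore

$$\nabla f(x)^Td=\tfrac12v^T(v+w)=\tfrac18\big(\|2v+w\|^2-\|w\|^2\big)\ge\gamma\|d\|^2. \tag{14}$$

A stationary point satisfies $\nabla f(x)^Td\le0$, so (a) follows.

For (b), the box is compact and the minimum-scaling is continuous. By [15, Theorem 3.3], an infinite sequence of iterates thus has a stationary accumulation point. This point is $x^*$ by (a), and [15, Theorem 4.1] gives the assertion.

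For (c), combine (14) with $\|\nabla f(x)\|\le\kappa^2\|d\|$ to get

$$\|d-\gamma\kappa^{-4}\nabla f(x)\|^2\le(1-\gamma^2\kappa^{-4})\|d\|^2.$$

Nonexpansiveness of $\Pi_\Omega$ and convexity of $\|\cdot\|^2$ complete the estimate.

For the last statement, identify $\mathbb R^2$ with $\mathbb C$. Let

$$\zeta_*:=1+2\sqrt2\,i,\qquad F(\zeta):=\tfrac12(\zeta^2-\zeta_*^2),\qquad\Omega:=[1,1+\varepsilon]\times[-\sqrt2,2\sqrt2].$$

Both singular values of $F'(\zeta)$ equal $|\zeta|$, which lies in $[1,3+\varepsilon]$. At $\zeta_0:=1-\sqrt2\,i$ we have $F(\zeta_0)=3\zeta_0$ and $\nabla f(\zeta_0)=(9,0)^T$. Hence $\zeta_0$ is stationary but is not a solution. $\square$

Several large test problems in [15] have band structure. Unlike sparsity alone, such structure helps for every fixed $\kappa$. The proof uses the shifting technique of [14].

**Proposition 6.2** *Suppose that Assumptions (A)–(C) hold. Let the variables be indexed by given distinct points of $\mathbb Z^m$, and let any two variables in a common equation have maximum-norm distance at most $\rho\in\mathbb N$. Fix $\kappa$, $m$, and $\rho$. Then, from any $x\in\Omega$, a point $x^+\in\Omega$ with $\|F(x^+)\|\le\frac12\|F(x)\|$ can be computed with a number of arithmetic operations that is polynomial in $n$.*

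**Proof.** Let $r:=\|F(x)\|>0$ and $q:=\lceil16m\kappa^2\rceil$. For $t=0,\dots,q-1$, let $I_t$ contain the variables whose index has a coordinate $k$ with $\lfloor k/\rho\rfloor\equiv t \pmod q$. The other variables fall into blocks of size at most $(q\rho)^m$, and no equation involves two blocks.

Each variable lies in at most $m$ of the sets $I_t$. By (4), some $t$ therefore satisfies $\|(x-x^*)_{I_t}\|^2\le mr^2/q$. Let $y\in\Omega$ agree with $x$ on $I_t$ and with $x^*$ elsewhere. Then $\|F(y)\|\le r/4$.

Round each $y_j-x_j$ towards zero to a multiple of $h:=\|F(x)\|_\infty/(4\kappa n)$. The resulting point lies in $\Omega$ and has residual at most $r/2$. Its entries have the form $x_j+k_jh$ with integers $|k_j|\le4\kappa n^2$, and $k_j=0$ on $I_t$.

Once the variables in $I_t$ are fixed, $f$ is a sum of functions of single blocks. We can thus minimize $f$ over all feasible points of this form by enumeration within each block. Doing so for all $t$ and taking the best point gives $x^+$. $\square$

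## 7 Final Remarks

Uniform nonsingularity on a level set leads Newton-type methods efficiently to a solution. Unless NP = RP, uniform nonsingularity on a box that contains a solution gives no such guarantee to any algorithm, even for sparse quadratic systems. An efficient global theory for (1) therefore needs more, such as a small condition number, band structure, or monotonicity.

The hardness result concerns the worst case, and its constants are far from practical values. We have not located the transition between 3 and $\kappa_0$. The number 3 is sharp for the stationary points of (2), but other methods may remain efficient beyond it.
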